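# A Short Proof of Consistency for Spectral Meta-Visualization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method of Ma, Sun and Zou scores several visualizations of a dataset by a leading eigenvector, and uses the scores to merge them. Its main guarantee is that the scores and the merged distances are consistent, even when every input is inaccurate. In this paper, we give a short and self-contained proof of this guarantee. After rescaling, the matrix of normalized distances approaches an explicit rank-one matrix, and one chain of norm inequalities then gives both limits. The noise is controlled by second moments and Schoenberg's positive semidefinite kernel, with no perturbation theorem, net or exponential tail bound. The argument also closes a gap: the original proof uses a joint tail bound that does not follow from its hypotheses. If that bound is granted, the proof becomes shorter still and applies to arbitrary signal-plus-noise vectors.

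*KEY WORDS*: consensus visualization; dimension reduction; eigenscore; negative type; spectral method.

## 1 INTRODUCTION

Different dimension reduction algorithms can draw very different pictures of the same data. To reconcile them, Ma, Sun and Zou (2023), hereafter MSZ, compare the distances from a given sample to all the others across $K$ candidate visualizations. The leading eigenvector of the resulting similarity matrix supplies an *eigenscore* for each candidate. The eigenscores then weight the candidates in a *meta-distance*.

The main theoretical result of MSZ consists of their Theorems 1 and 2. The eigenscores align with the true quality of the candidates, the meta-distance aligns with the noiseless distances, and this can happen when no single candidate is accurate.

In this paper, we prove both theorems from two observations. First, all candidates have asymptotically the same length, so normalization does not disturb the rank-one structure of the model. Second, a distance matrix can be turned into a positive semidefinite matrix $W$ by a linear map. The inequality $W^2\preceq(\operatorname{tr}W)\,W$ then bounds a quadratic function of the noise by a linear one, whose average is controlled by covariances alone.

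### 1.1 Related Works

The closest work is MSZ, which contains the only earlier proof we know of. We use the numbering of its arXiv version. That proof expands an $n\times n$ Gram matrix, applies the Weyl and Davis–Kahan theorems, passes from one singular vector to the other, and treats signs separately. A second argument compares the meta-distance with an oracle-weighted average. The noise is bounded through a net, using a joint sub-Gaussian tail for the candidates. Their conditions provide only marginal tails and covariances, and Example 1 below satisfies these conditions while violating the resulting noise bound, their Lemma 1.

Spectral weighting without labels was studied earlier by Parisi et al. (2014) and Dror et al. (2017). The latter show that the leading eigenvector is nearly constant in a small-noise limit. Tomo and Yoneoka (2025) and An and Tang (2025) develop other consensus embeddings.

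Our tools are classical. The kernel comes from Schoenberg (1938); see Lyons (2013) and Sejdinovic et al. (2013) for its use in statistics. Locating a singular vector by comparing norms is standard; see, for example, Vu (2011). The lattice rounding in Section B.4 follows Friedman, Kahn and Szemerédi (1989) and Feige and Ofek (2005). Separating the noise matrix from the column normalization is already in MSZ. To our knowledge, the use of the kernel to bound the distortions is new.

### 1.2 Main Contributions

- We derive both consistency statements from one rank-one approximation (Sections B.2 and B.3).
- We prove the required noise bound from second moments (Section B.5), so the theorems hold without a joint tail assumption.
- We also cover the setting in which the original proof operates: a single row of possibly signed vectors with the joint tail bound. There the noise bound takes one paragraph (Section B.4).

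## 2 RESULTS

### 2.1 Eigenscores and Meta-Distances

Let $P^*$ be the Euclidean distance matrix of $n$ fixed noiseless samples. Let $P^{(1)},\dots,P^{(K)}$ be the Euclidean distance matrices of the candidate visualizations. Rows such as $P^*_{i.}$ are treated as column vectors. For a sample $i$, put

$$
A=\left[\frac{P^{(1)}_{i.}}{\|P^{(1)}_{i.}\|}\ \cdots\ \frac{P^{(K)}_{i.}}{\|P^{(K)}_{i.}\|}\right]\in\mathbb R^{n\times K},
$$

and let $\hat u$ be any unit leading eigenvector of $A^\top A$. The eigenscores, the meta-distance and the true concordances are

$$
\hat s_i=|\hat u|,\qquad \bar P^m_{i.}=A\hat s_i,\qquad s_i=A^\top P^*_{i.}/\|P^*_{i.}\|,
$$

where the absolute value is taken entrywise.

### 2.2 Theoretical Guarantees

#### 2.2.1 Model and Conditions

The model of MSZ is

$$
P^{(k)}_{i.}=c_{i,k}\big(P^*_{i.}+h_i^{(k)}\big),\qquad 1\le i\le n,\quad 1\le k\le K, \tag{2.1}
$$

with nonrandom scale parameters $c_{i,k}>0$ and random distortions $h_i^{(k)}$. As $n\to\infty$, each row $i$ satisfies the following conditions.

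**(C1a)** The vectors $h_i^{(1)},\dots,h_i^{(K)}$ have a common distribution, which is sub-Gaussian with parameter $\sigma^2$. For a constant $c>0$, each satisfies $\|h_i^{(k)}\|^2=c\sigma^2n(1+o(1))$ with probability at least $1-n^{-D}$, where $D$ is a large constant.

**(C1b)** Let $\rho_{kl}=\|\mathbb E\,h_i^{(k)}(h_i^{(l)})^\top\|/\sigma^2$. The matrix $R=(\rho_{kl})$ satisfies $\|R\|\le\rho=o(K)$.

**(C2)** $\|P^*_{i.}\|/(\sigma\sqrt n)\gg\sqrt{\rho/K}$ and $K=o(n)$.

Sub-Gaussianity has its usual meaning: $\mathbb E\exp(g^\top h)\le\exp(\sigma^2\|g\|^2/2)$ for all $g$. MSZ display this inequality for unit $g$, but use the usual form when they infer Gaussian tails and $\rho_{kk}\le1$. We need only its consequences $\mathbb Eh=0$ and $\mathbb Ehh^\top\preceq\sigma^2I$. Any $D\ge1$ suffices.

#### 2.2.2 Consistency of Eigenscores and Meta-Distances

**Theorem 1.** *Assume (C1a), (C1b) and (C2). For each $i$, $\cos\angle(\hat s_i,s_i)\to1$ in probability.*

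**Theorem 2.** *Assume (C1a), (C1b) and (C2). For each $i$, $\cos\angle(\bar P^m_{i.},P^*_{i.})\to1$ in probability. Moreover, for every $\delta\in(0,1)$ there is $C>0$ such that, if $\|P^*_{i.}\|\le C\sigma\sqrt n$, then*

$$
\max_{1\le k\le K}\cos\angle(P^{(k)}_{i.},P^*_{i.})<1-\delta
$$

*with probability tending to one. Any $C$ with $C/\sqrt{C^2+c}<1-\delta$ will do.*

These are Theorems 1 and 2 of MSZ, with the constant made explicit. They are proved in Sections B.2 and B.3 of the Supplement.

#### 2.2.3 A Single Row of Signed Vectors

The original proof looks only at row $i$ and never uses the fact that its entries are distances. Instead, it uses the following bound on $Z=[h_i^{(1)}\ \cdots\ h_i^{(K)}]$, which holds, for example, for jointly Gaussian distortions.

**(J)** There are constants $L,\gamma>0$ such that, for all unit vectors $a,b$ and all $\tau>0$,

$$
\mathbb P\big(|a^\top Zb|>L\sigma\sqrt\rho\,(1+\tau)\big)\le\exp(-\gamma\tau^2).
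$$

**Proposition 1.** *Suppose that (2.1), (C1a), (C1b), (C2) and (J) hold for one row $i$. The vectors in (2.1) need not consist of distances, and the positive scales may be random. Then all conclusions of Theorems 1 and 2 hold for that row.*

Proposition 1 is proved in Section B.4. Example 2 shows that this single-row statement is false without (J).

## 3 DISCUSSION

The proof explains why the method is consistent in this model. Both $\hat s_i$ and $s_i$ align with the constant vector, because the candidates are asymptotically equally good. By (B.3), the unweighted average is consistent as well. Any advantage of spectral weighting in terms of consistency must therefore come from outside this model, as in the adversarial setting of Theorem 3 of MSZ. We have not treated that theorem or their minimax lower bound.

For actual distance matrices, (B.5) shows that $\|P^*_{i.}\|/(\sigma\sqrt n)$ is bounded away from zero. The first half of (C2) is then automatic once $P^*\neq0$. A vanishing signal-to-noise ratio can occur for signed vectors, and Proposition 1 covers the whole range allowed by (C2).

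---

# Supplement

## A Supplementary Examples

The proofs do not use this section. In both examples the noiseless samples form a regular simplex with unit edges, all scales equal one, $K\to\infty$ and $K=o(n)$. Candidate $k$ places sample $j$ at $(\eta_j^{(k)},0)$, where $\eta^{(k)}$ is uniform on $\{-1,1\}^n$. For $l\ne j$ we have $P^{(k)}_{jl}=1-\eta_j^{(k)}\eta_l^{(k)}$. Each distortion thus consists of one zero and $n-1$ independent signs, and (C1a) holds with $\sigma=c=1$.

**Example 1 (the gap in the original proof).** Let a uniformly chosen set of $m=\lfloor\sqrt K\rfloor$ candidates share one sign vector, and draw the other sign vectors independently. In every row, $\rho_{kl}=m(m-1)/(K(K-1))$ for $k\ne l$. So all three conditions hold with $\rho=2$.

However, $Z$ has $m$ equal columns, so $\|Z\|\ge\sqrt{m(n-1)}\gg\sqrt n$. This contradicts Lemma 1 of MSZ, which asserts that $\|Z\|\le C\sigma\sqrt\rho(\sqrt n+\sqrt K)$ with high probability. Theorems 1 and 2 still apply.

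**Example 2 (one row is not enough).** Take $K$ odd. Let all candidates share the signs of the samples other than $i$, and draw $\eta_i^{(1)},\dots,\eta_i^{(K)}$ independently. In row $i$ we have $R=I$, so the three conditions hold there. Condition (C1b) fails in the other rows.

The columns of $A$ take two orthogonal values, according to the sign of $\eta_i^{(k)}$. Hence $\hat s_i$ is the normalized indicator of the majority group, and $\bar P^m_{i.}$ is proportional to a single column. By the law of large numbers, both $\cos\angle(\hat s_i,s_i)$ and $\cos\angle(\bar P^m_{i.},P^*_{i.})$ tend to $1/\sqrt2$ in probability.

## B Proof of Main Theorems

### B.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Fix $i$, drop it from $\hat s_i$ and $s_i$, and put

$$
y=P^*_{i.},\qquad t=\|y\|,\qquad \bar y=y/t,\qquad z_k=h_i^{(k)},\qquad Z=[z_1\ \cdots\ z_K].
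$$

For a nonrandom unit vector $g$, we have $\mathbb E\sum_k(g^\top z_k)^2\le K\sigma^2=o(n\sigma^2)$. Markov's inequality gives

$$
\max_k|g^\top z_k|=o_P(\sigma\sqrt n). \tag{B.1}
$$

### B.2 The Rank-One Limit: Proof of Theorem 1

We use the following noise bound, proved in Section B.5.

**Lemma 1.** *Under the conditions of Theorem 1, $\|Z\|=o_P(t\sqrt K)$.*

Put $r^2=t^2+c\sigma^2n$. By (B.1), (C1a) and a union bound over $k$,

$$
\|y+z_k\|^2=t^2+2t\,\bar y^\top z_k+\|z_k\|^2=r^2(1+o_P(1))\quad\text{uniformly in }k. \tag{B.2}
$$

Let $w=\mathbf 1_K/\sqrt K$, and rescale $A$ to

$$
B=\frac{r}{t\sqrt K}A=\Big(\bar yw^\top+\frac{Z}{t\sqrt K}\Big)\operatorname{diag}\Big(\frac r{\|y+z_k\|}\Big).
$$

Lemma 1 and (B.2) show that

$$
\varepsilon:=\|B-\bar yw^\top\|=o_P(1). \tag{B.3}
$$

Since $\hat u$ maximizes $\|Bu\|$ over unit vectors and $w$ has positive entries,

$$
1-\varepsilon\le\|Bw\|\le\|B\hat u\|\le|w^\top\hat u|+\varepsilon\le w^\top\hat s+\varepsilon .
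$$

Thus $\|\hat s-w\|^2=2-2w^\top\hat s\le4\varepsilon$. Also, $s$ is a positive multiple of $B^\top\bar y$, and $\|B^\top\bar y-w\|\le\varepsilon$. Hence $\cos\angle(\hat s,s)\to1$ in probability. ∎

### B.3 Accuracy of the Meta-Distance: Proof of Theorem 2

The meta-distance is a positive multiple of $B\hat s$, and

$$
\|B\hat s-\bar y\|\le\varepsilon+(1-w^\top\hat s)\le3\varepsilon .
$$

This proves the first claim. For the second, (B.1) and (B.2) give, uniformly in $k$,

$$
\cos\angle(y+z_k,y)=\frac{t+\bar y^\top z_k}{\|y+z_k\|}=\frac tr+o_P(1).
$$

If $t\le C\sigma\sqrt n$, then $t/r\le C/\sqrt{C^2+c}<1-\delta$. ∎

### B.4 Signed Vectors: Proof of Proposition 1

Apart from Lemma 1, Sections B.1–B.3 use neither the other rows, nor the scales, nor any property of distances. It suffices to derive the conclusion of Lemma 1 from (J).

Let $\Lambda_m=\{a\in\mathbb Z^m:\|a\|\le2\sqrt m\}$. Since $\sum_{q\in\mathbb Z}\exp(-q^2)<2$,

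$$
|\Lambda_m|\le\sum_{a\in\mathbb Z^m}\exp(4m-\|a\|^2)\le\exp(5m).
$$

Every vector of length $\sqrt m$ lies in a unit lattice cube with vertices in $\Lambda_m$, and is a convex combination of those vertices. By bilinearity,

$$
\|Z\|\le4\max\Big\{\frac{|a^\top Zb|}{\|a\|\,\|b\|}:\ 0\ne a\in\Lambda_n,\ 0\ne b\in\Lambda_K\Big\}.
$$

For $K\le n$ there are at most $\exp(10n)$ pairs. A union bound in (J) with $\tau=\sqrt{11n/\gamma}$ gives $\|Z\|=O_P(\sigma\sqrt{\rho n})$, which is $o_P(t\sqrt K)$ by (C2). ∎

### B.5 Proof of Auxiliary Lemma 1

We may take all scales to be one. Indeed, $\mathbb EP^{(k)}_{jl}=c_{j,k}P^*_{jl}$ is symmetric in $j,l$, so $c_{j,k}=c_{l,k}$ whenever the noiseless samples $j$ and $l$ differ. They do not all coincide, because $t>0$, so $c_{j,k}$ does not depend on $j$. After rescaling each candidate, $P^{(k)}=P^*+H_k$, where $H_k$ has rows $h_j^{(k)}$.

**The kernel.** Let $e=\mathbf 1_n/\sqrt n$. For a Euclidean distance matrix $M$, define

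$$
W(M)_{jl}=(M_{ij}+M_{il}-M_{jl})/\sqrt n .
$$

This matrix has trace $2e^\top M_{i.}$ and is positive semidefinite. To see the latter, place point $i$ at the origin. On a line, $|a|+|b|-|a-b|$ is twice the $L^2$ inner product of the indicators of the segments joining $0$ to $a$ and to $b$. In higher dimensions, average over projections, since $\|x\|$ is a constant multiple of the mean of $|\theta^\top x|$ over unit vectors $\theta$.

Put $W_k=W(P^{(k)})$ and $W_*=W(P^*)$. Then

$$
W_k-W_*=z_ke^\top+ez_k^\top-H_k/\sqrt n .
$$

Applying this to $e$ gives

$$
z_k=W_ke-W_*e+\xi_k,\qquad \xi_k=H_ke/\sqrt n-(e^\top z_k)e. \tag{B.4}
$$

Each of the two terms of $\xi_k$ has mean squared norm at most $\sigma^2$, so $\mathbb E\|\xi_k\|^2\le4\sigma^2$.

**Bounds on the traces and the average.** The norm of a positive semidefinite matrix is at most its trace. So (B.4) gives

$$
\|z_1\|\le\operatorname{tr}W_1+\operatorname{tr}W_*+\|\xi_1\|\le4t+O_P(\sigma).
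$$

Comparing with (C1a), we obtain

$$
\sigma\sqrt n=O(t). \tag{B.5}
$$

By (B.1), with probability tending to one, $W_*$ and all the $W_k$ therefore have trace at most $3t$. We call this event $\mathcal E$.

Let bars denote averages over $k$. For every row $j$, (C1b) and (B.5) give

$$
\mathbb E\|\bar h_j\|^2\le\frac{n\sigma^2}{K^2}\sum_{k,l}\rho_{kl}\le\frac{n\sigma^2\rho}K=o(t^2).
$$

Hence $\|\bar W-W_*\|\le2\|\bar h_i\|+\|\bar H\|_F/\sqrt n=o_P(t)$.

**Completing the proof.** Let $\lambda=\|Z\|^2/K$ be the largest eigenvalue of $S=ZZ^\top/K$, with unit eigenvector $v$. For $W\succeq0$ we have $(v^\top We)^2\le v^\top W^2v\le(\operatorname{tr}W)\,v^\top Wv$. On $\mathcal E$, (B.4) therefore gives

$$
\lambda=\frac1K\sum_k(v^\top z_k)^2\le9t\,v^\top(\bar W+W_*)v+\frac3K\sum_k\|\xi_k\|^2=18t\,v^\top W_*v+o_P(t^2). \tag{B.6}
$$

Since $\lambda vv^\top\preceq S$, we have $\lambda\,v^\top W_*v\le\operatorname{tr}(W_*S)$. The matrix $W_*$ is nonrandom and $\mathbb ES\preceq\sigma^2I$, so this trace has expectation at most $2t\sigma^2=o(t^3)$. Multiplying (B.6) by $\lambda$ yields

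$$
\lambda^2\le o_P(t^4)+\lambda\cdot o_P(t^2).
$$

Thus $\lambda=o_P(t^2)$, that is, $\|Z\|=o_P(t\sqrt K)$. ∎
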